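# Simplifying Quadratic Triplets

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision estimates the quality of noisy labeling functions without seeing true labels. For labels embedded in the Boolean hypercube, the main theorem of Shin et al. (2022) gives the quadratic triplet method an error of order $(\ln(2d^2/\delta)/n)^{1/4}$. Its proof expands a quadratic equation and follows the sampling error through each coefficient. We give a short proof based on a classical covariance identity and the fact that the geometric mean of two numbers lies between them. The only outside result it uses is Hoeffding's inequality. For the same estimator, it yields the stronger rate $(\ln(12d/\delta)/n)^{1/2}$, with explicit constants, at every sample size. Guarantees for rankings and regression follow.

## 1 Introduction

Weak supervision (WS) builds training labels from the votes of inexpensive labeling functions (LFs). To weight the votes well, one must learn how each LF behaves given a label that is never observed. Triplet methods do this by comparing three LFs that are independent given that label.

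Shin et al. (2022) carry this approach to general label spaces through embeddings. Their Theorem 4.1 treats the hypercube and underlies their result for rankings. Its proof eliminates two unknowns from a polynomial system, expands the remaining equation, bounds the errors in three coefficients and a discriminant, and applies the quadratic formula.

Earlier work offers a shorter route. Centering turns the system into three product equations (Parisi et al., 2014; Jaffe et al., 2015). What remains is to control the square root of a ratio of noisy quantities. This is delicate because the denominator is random and the square root is not Lipschitz at zero. Existing analyses split into cases according to the size of the correlations (Bonald & Combes, 2017), or assume lower bounds on both true and estimated accuracies (Fu et al., 2020).

We replace that step with one observation: **up to a factor close to one, the triplet estimate is the geometric mean of two accurate estimates of the same number.** This gives:

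- **A short proof.** The stability argument takes a few lines and treats strong, weak and useless target LFs alike.
- **A stronger theorem.** The rate improves from $n^{-1/4}$ to $n^{-1/2}$. The constant depends on a single covariance, and we show that some such dependence is unavoidable.
- **Two applications.** The same argument covers heterogeneous Mallows rankings and real-valued labels.

## 2 Problem Formulation and Label Model

**Problem Formulation.** A latent label $Y\in\mathcal Y$ takes two distinct values $y_1,y_2$ with known probabilities $p\in(0,1)$ and $q=1-p$. Three LFs $\lambda^a,\lambda^b,\lambda^c\in\mathcal Y$ are conditionally independent given $Y$. We observe $n$ independent copies of the triplet through an embedding $g:\mathcal Y\to\{\pm1\}^d$.

Fix a coordinate $i\in[d]$, which we usually omit from the notation. Set
$$X_a=\mathbf 1\{g(\lambda^a)_i=1\},\qquad \alpha_a=P(X_a=1\mid Y=y_1),\qquad \alpha'_a=P(X_a=1\mid Y=y_2).$$
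Here and below, every definition and statement also applies with $a,b,c$ permuted. The goal is to estimate these conditional probabilities, which Shin et al. call $\alpha_i,\beta_i,\gamma_i$.

**Modeling the Sources.** The *gap* $\Delta_a=\alpha_a-\alpha_a'\in[-1,1]$ measures how strongly source $a$ responds to the label. The observable moments are
$$\ell_a=\mathbb E X_a,\qquad O_{ab}=\mathbb E X_aX_b,\qquad C_{ab}=O_{ab}-\ell_a\ell_b .$$
We write $\hat\ell_a,\hat O_{ab}$ for sample averages and put $\hat C_{ab}=\hat O_{ab}-\hat\ell_a\hat\ell_b$.

**Signs.** Like Shin et al., we assume that signs are recovered correctly: the method is given $s_a=\operatorname{sgn}\Delta_a$, with $\operatorname{sgn}0=0$. Appendix C.1 also covers the case where a zero gap receives an arbitrary sign.

## 3 Label Model Learning

**The Quadratic System.** The quadratic triplet method estimates $(\alpha_a,\alpha'_a)$ by the values $(z_a,z_a')$ that solve
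$$pz_a+qz'_a=\hat\ell_a,\qquad pz_az_b+qz'_az'_b=\hat O_{ab}\tag{1}$$
for all three sources and all three pairs. Eliminating the primed variables gives the system in the proof of Shin et al.

**Centering.** Since $p+q=1$,
$$pz_az_b+qz'_az'_b-(pz_a+qz'_a)(pz_b+qz'_b)=pq\,(z_a-z'_a)(z_b-z'_b).$$
With $x_a=z_a-z_a'$, system (1) is therefore equivalent to
$$z_a=\hat\ell_a+qx_a,\qquad z'_a=\hat\ell_a-px_a,\qquad pq\,x_ax_b=\hat C_{ab}.$$
By conditional independence, the true parameters satisfy (1) with the hats removed. Hence
$$\alpha_a=\ell_a+q\Delta_a,\qquad \alpha'_a=\ell_a-p\Delta_a,\qquad pq\,\Delta_a\Delta_b=C_{ab}.\tag{2}$$

The quadratic solved by the method now reads $pq\,\hat C_{bc}\,x_a^2=\hat C_{ab}\hat C_{ac}$, and $s_a$ selects the root.

> **Algorithm 1: Quadratic triplets, in centered form**
>
> For each coordinate and each source $a$:
> 1. Set $\hat\Delta_a=s_a\sqrt{\big|\hat C_{ab}\hat C_{ac}/(pq\,\hat C_{bc})\big|}$, or $\hat\Delta_a=0$ if $\hat C_{bc}=0$.
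> 2. Return $\hat\alpha_a=\hat\ell_a+q\hat\Delta_a$ and $\hat\alpha'_a=\hat\ell_a-p\hat\Delta_a$, each clipped to $[0,1]$.

The absolute value, the zero-denominator rule and the clipping only specify an output when the quadratic degenerates or its root is not a probability.

## 4 Theoretical Analysis: Estimation Error & Identifiability

We state the main bound, explain its relation to the original, and give two applications. Proofs are in Appendix C. For $\delta\in(0,1)$, put
$$\varepsilon=\sqrt{\frac{\ln(12d/\delta)}{2n}}.$$
Let $\kappa$ be the smallest nonzero $|C_{ab}|$ over all pairs and coordinates, with $\kappa=1$ if there is none.

**Boolean Hypercube Case.**

**Theorem 4.1.** *For every $n\ge1$, with probability at least $1-\delta$, the following hold for all coordinates and all three sources. Write $\mathrm{err}_a=\max\{|\hat\alpha_a-\alpha_a|,|\hat\alpha'_a-\alpha'_a|\}$.*

*(i) If $C_{bc}\neq0$, then $\mathrm{err}_a\le 10\,\varepsilon/|C_{bc}|$.*

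*(ii) If $\Delta_a=0$, then $\mathrm{err}_a\le\varepsilon$.*

*In particular, in both cases,*
$$\mathrm{err}_a\le\sqrt{\frac{20}{\kappa}}\left(\frac{\ln(2d^2/\delta)}{2n}\right)^{1/4}.\tag{3}$$

Inequality (3) is Theorem 4.1 of Shin et al. with its constant written out. Their statement omits the condition on the covariance, but their proof uses it. When solving for source $b$, that proof divides by a leading coefficient which simplifies to $-p^2\hat C_{ac}/q^5$.

The only situation left out above is $\Delta_a\ne0$ with $C_{bc}=0$. No estimator has a general guarantee there. Nor can the constant in (3) depend on $p$ alone.

**Proposition 4.2.** *Let $d=1$ and let $Y$ be uniform on $\{y_1,y_2\}=\{1,-1\}$. Let each source $k$ independently equal $Y$ with probability $(1+\Delta_k)/2$. Fix $0\le t\le 1/(2\sqrt n)$. Any estimator of $\alpha_a$, even one given the signs, errs by at least $1/16$ with probability at least $2/5$ under one of*
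$$(\Delta_a,\Delta_b,\Delta_c)=(\tfrac14,\tfrac12,t),\qquad(\Delta_a,\Delta_b,\Delta_c)=(\tfrac12,\tfrac14,t).$$

For rankings the excluded situation never occurs. Let $\mathcal Y=S_\rho$ with the Kendall tau distance $d_\tau$, and let $g$ record the $d=\binom\rho2$ pairwise comparisons.

**Corollary 4.3.** *Suppose $y_1,y_2$ are known and $P(\lambda^k=\pi\mid Y)\propto e^{-\theta_kd_\tau(\pi,Y)}$, with $0<\theta_k\le U$ for $k=a,b,c$. Let $v=\min_{0\le\theta\le U}\operatorname{Var}_\theta(d_\tau)>0$. With probability at least $1-\delta$, Algorithm 1 followed by the backward mapping from mean distance to $\theta$ gives*
$$\max_k|\hat\theta_k-\theta_k|\le\frac{10\,d\,\varepsilon}{\kappa v}.$$

This has rate $n^{-1/2}$ and drops the requirement $\theta_k>4\ln2$ of the original corollary.

**Euclidean Case.** Now let $Y$ and the conditionally independent LFs be real-valued. Suppose $\sigma^2=\mathbb EY^2\in(0,\infty)$ is known and each $\mathbb E[\lambda^k\mid Y]$ is a constant multiple of $Y$, as in the Gaussian label model. Put $A_k=\mathbb E[\lambda^kY]$ and $e_{ab}=\mathbb E[\lambda^a\lambda^b]$, with sample average $\hat e_{ab}$. The continuous triplet estimate is
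$$\hat A_a=\operatorname{sgn}(A_a)\,\sigma\sqrt{|\hat e_{ab}\hat e_{ac}/\hat e_{bc}|}.$$

**Theorem 4.4.** *Suppose $e_{bc}\ne0$ and $\mathbb E(\lambda^k)^4\le K$ for each $k$. Let $M=\max_k|A_k|$. There is an event $G$ of probability at least $1-27K/(ne_{bc}^2)$ such that*
$$\mathbb E\big[|\hat A_a-A_a|\,\mathbf 1_G\big]\le\frac{3M}{|e_{bc}|}\sqrt{\frac{3K}{n}}.$$

This recovers the $n^{-1/2}$ rate of Shin et al. for regression, with a differently parametrized constant.

## 5 Conclusion

After centering, the quadratic triplet estimate is a rescaled geometric mean, and its error can be read off from the two numbers being averaged. This proves the hypercube theorem in a few lines. It also shows that, for informative sources, the exponent $1/4$ came from the analysis and is not a limit of the estimator.

---

Appendix A collects the notation, Appendix B discusses earlier work, and Appendix C contains the proofs.

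## A Glossary

| Symbol | Definition |
|---|---|
| $p,q$ | probabilities of $y_1,y_2$ |
| $\alpha_a,\alpha'_a$ | probability that $X_a=1$ given $y_1$, given $y_2$ |
| $\Delta_a,s_a$ | the gap $\alpha_a-\alpha_a'$ and its sign |
| $\ell_a,O_{ab},C_{ab}$ | mean, joint moment and covariance of the votes |
| $\varepsilon$ | sampling error $\sqrt{\ln(12d/\delta)/(2n)}$ |
| $\kappa$ | smallest nonzero absolute covariance |

## B Related Work

**Latent Class Models.** Identity (2) is classical and goes back to Lazarsfeld's latent structure analysis. Pepe & Janes (2007) give closed forms for three binary tests, and Parisi et al. (2014) use the identity as a rank-one property. Jaffe et al. (2015) recover both conditional probabilities from it when the class balance is known, and prove an asymptotic $O_P(n^{-1/2})$ bound for a spectral estimator. The centering in Section 3 comes from this literature. Recently, Hanada & Futami (2026) bounded a related closed-form estimator through a local Lipschitz constant obtained by compactness.

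**Weak Supervision.** Fu et al. (2020) describe the quadratic triplet method. Their analysis of the symmetric triplet estimator passes through matrix norms and a lower bound on all true and estimated accuracies. Vishwakarma et al. (2022) handle more label values by tensor decomposition, with a different estimator and additional assumptions.

**Comparison With Existing Proofs.** The closest result is Lemma 8 in the arXiv version of Bonald & Combes (2017). It is stated for symmetric workers and balanced classes, and has the same form as Lemma C.1 below, with constant 10 where ours has 3. Combining it with (2) would also give the rate in Theorem 4.1, and this is the shortest route through earlier work that we know of.

Their proof orders the auxiliary sources by strength and then argues by cases, comparing the noise with the correlations. The geometric-mean identity (4) needs no ordering and no such comparison. That argument, which we have not found elsewhere, is the contribution of this note. Proposition 4.2 is a standard two-point lower bound in the style of theirs.

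## C Proof of Theorems

### C.1 Boolean Hypercube Case

**Lemma C.1.** *Let $u_a,u_b,u_c\in[-1,1]$ with $u_bu_c\ne0$. Suppose $|w_{jk}-u_ju_k|\le\eta$ for the three pairs $jk$. Put $\tau=\eta/|u_bu_c|$ and $x=\sqrt{|w_{ab}w_{ac}/w_{bc}|}$, with $x=0$ if $w_{bc}=0$. Then $D=\big|x-|u_a|\big|$ satisfies $\min\{1,D\}\le3\tau$.*

*Proof.* If $w_{bc}=0$, then $\tau\ge1$ and there is nothing to prove. Otherwise let $r=\sqrt{|w_{bc}/(u_bu_c)|}$. Then $|r-1|\le|r^2-1|\le\tau$, and
$$rx=\sqrt{\left|\frac{w_{ab}}{u_b}\right|\cdot\left|\frac{w_{ac}}{u_c}\right|}.\tag{4}$$
Both factors under the root are within $\tau$ of $|u_a|$, because $|u_b|,|u_c|\ge|u_bu_c|$. Their geometric mean $rx$ lies between them, so it too is within $\tau$ of $|u_a|$. Since $x\le 1+D$,
$$D\le\big|rx-|u_a|\big|+|1-r|\,x\le\tau(2+D).$$
Hence $\min\{1,D\}\le 3D/(2+D)\le3\tau$. ∎

*Proof of Theorem 4.1.* Hoeffding's inequality (1963) says that an average of $n$ independent $[0,1]$-valued variables differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. For our $\varepsilon$, this equals $\delta/(6d)$. So with probability at least $1-\delta$, all $6d$ averages $\hat\ell_a,\hat O_{ab}$ are within $\varepsilon$ of their means. On this event, $|\hat C_{ab}-C_{ab}|\le3\varepsilon$ for every pair and coordinate.

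For (i), identity (2) lets us apply Lemma C.1 with
$$u_k=\Delta_k,\qquad w_{jk}=\frac{\hat C_{jk}}{pq},\qquad\eta=\frac{3\varepsilon}{pq},\qquad \tau=\frac{3\varepsilon}{|C_{bc}|}.$$
Here $\hat\Delta_a=s_ax$ and $\Delta_a=s_a|u_a|$, so $|\hat\Delta_a-\Delta_a|\le D$. Compare Algorithm 1 with (2). Clipping cannot increase the error and keeps it at most 1, so
$$\mathrm{err}_a\le\min\{1,\varepsilon+D\}\le\varepsilon+\frac{9\varepsilon}{|C_{bc}|}\le\frac{10\,\varepsilon}{|C_{bc}|}.$$

For (ii), we have $\hat\Delta_a=\Delta_a=0$, so $\mathrm{err}_a\le|\hat\ell_a-\ell_a|\le\varepsilon$.

In both cases $\mathrm{err}_a\le\sqrt{\mathrm{err}_a}\le\sqrt{10\varepsilon/\kappa}$. Since $\ln(12d/\delta)\le4\ln(2d^2/\delta)$, this gives (3). ∎

This completes the proof of the main theorem. Two remarks show that the conventions in Algorithm 1 are inessential.

**Clipping.** If $9\varepsilon<|C_{bc}|$, the lemma gives $D\le3\tau$, so (i) holds without clipping. If all three covariances exceed $3\varepsilon$ in absolute value, their estimates have the correct signs. The absolute value in Algorithm 1 is then unnecessary too.

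**Zero Gaps With Arbitrary Signs.** Suppose a zero gap receives an arbitrary sign $\pm1$. Part (i) still holds, since then $|\hat\Delta_a-\Delta_a|=x=D$.

To handle $C_{bc}=0$ as well, replace $|\hat C_{bc}|$ in step 1 by $\max\{|\hat C_{bc}|,3\varepsilon\}$. This changes nothing when $|C_{bc}|\ge6\varepsilon$, and otherwise (i) is trivial. When $\Delta_a=0$ we have $|\hat C_{ab}|,|\hat C_{ac}|\le3\varepsilon$. Hence $\mathrm{err}_a\le\varepsilon+\sqrt{3\varepsilon/(pq)}$, which, together with $\mathrm{err}_a\le 1$, again gives the rate in (3).

### C.2 Lower Bound

*Proof of Proposition 4.2.* The probability of a vote vector $\omega\in\{\pm1\}^3$ is
$$\tfrac18\big(1+\Delta_a\Delta_b\,\omega_a\omega_b+\Delta_a\Delta_c\,\omega_a\omega_c+\Delta_b\Delta_c\,\omega_b\omega_c\big).$$
Call the two laws $P$ and $Q$. They have the same signs $s_k$. They differ by $t/16$ at the four points with $\omega_a\ne\omega_b$ and agree elsewhere. Since $t\le1/2$, we have $Q\ge1/16$ everywhere. Thus
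$$\mathrm{KL}(P\|Q)\le\sum_\omega\frac{(P(\omega)-Q(\omega))^2}{Q(\omega)}\le \frac{t^2}4 .$$
Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives $\mathrm{TV}(P^n,Q^n)\le\sqrt{nt^2/8}<1/5$.

The two values of $\alpha_a$ are $5/8$ and $3/4$, and no estimate is at distance less than $1/16$ from both. The two success probabilities therefore sum to at most $6/5$, so one of them is at most $3/5$. ∎

### C.3 Rankings

*Proof of Corollary 4.3.* We use the pairwise formula of Mallows (1957); see also Boehmer et al. (2024, Section 3.5). If one item leads another by $m\ge1$ places in the central ranking, it precedes that item in a sample with probability $h(m+1)-h(m)$, where
$$h(m)=\frac{m}{1-e^{-\theta m}}=\frac m2+\frac m2\coth\frac{\theta m}2 .$$
The function $t\coth t$ is strictly increasing and strictly convex for $t>0$. So this probability exceeds $1/2$ and increases strictly with $m$. Taking complements, it is strictly increasing in the signed lead.

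It follows that, at each coordinate, all three gaps have the sign of the lead in $y_1$ minus the lead in $y_2$. The signs are thus known, and the gaps are either all zero or all nonzero. By Theorem 4.1, with probability at least $1-\delta$ every error is at most $10\varepsilon/\kappa$.

Let $\mu(\theta)$ be the mean distance from a Mallows sample to its center, which does not depend on the center. Since $d_\tau$ counts disagreeing coordinates,
$$\mu(\theta_a)=\sum_{i=1}^d\Big(p\,\big|\alpha_{a,i}-\mathbf 1\{g(y_1)_i=1\}\big|+q\,\big|\alpha'_{a,i}-\mathbf 1\{g(y_2)_i=1\}\big|\Big).$$
Substituting the estimates gives $\hat\mu_a$ with $|\hat\mu_a-\mu(\theta_a)|\le10d\varepsilon/\kappa$.

Differentiating the finite sums that define $\mu$ gives $\mu'(\theta)=-\operatorname{Var}_\theta(d_\tau)$. This variance is continuous and positive on $[0,U]$, so $\mu'\le-v<0$ there. The backward mapping clips $\hat\mu_a$ to $[\mu(U),\mu(0)]$ and applies $\mu^{-1}$, which is $(1/v)$-Lipschitz. The bound follows. ∎

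### C.4 Euclidean Case

*Proof of Theorem 4.4.* The assumptions give $\mathbb E[\lambda^k\mid Y]=A_kY/\sigma^2$, so $e_{jk}=A_jA_k/\sigma^2$ for $j\ne k$. Let $\xi$ be the largest of the three errors $|\hat e_{jk}-e_{jk}|$. By Cauchy–Schwarz, each product $\lambda^j\lambda^k$ has variance at most $K$, so $\mathbb E\xi^2\le3K/n$. By Markov's inequality, the event $G=\{\xi<|e_{bc}|/3\}$ has the stated probability.

Apply Lemma C.1 with $u_k=A_k/M$, $w_{jk}=\sigma^2\hat e_{jk}/M^2$ and $\eta=\sigma^2\xi/M^2$. Then $\tau=\xi/|e_{bc}|$. On $G$ we have $3\tau<1$, so
$$|\hat A_a-A_a|\le MD\le \frac{3M\xi}{|e_{bc}|}.$$
Taking expectations and using $\mathbb E\xi\le\sqrt{3K/n}$ finishes the proof. ∎
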